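# Near-optimal inference in stationary and unit root Gaussian autoregressions with arbitrary outliers

Claude

*Autonomous unpublished manuscript*

**Summary** A Gaussian vector autoregression, started at zero and without explosive roots or deterministic terms, is run for $n$ periods. An adversary then replaces up to $m$ observations, where $m$ is known and at most a small fraction of $n$. We determine what can still be learned, at every parameter value and up to one logarithmic factor. The estimator uses marked and weighted empirical processes of multi-step residuals, with horizons up to $m^2/n$. For a scalar root whose standard error on clean data is of order $s$, the exact order of the optimal error is $s+ms^2$. A unit root is thus estimable at rate $n$ with a small fixed fraction of outliers, whereas the 1-step Huber-skip estimator can lose this rate once $m/n^{1/2}\to\infty$. In the I(1) model, the trace statistic for cointegration rank can be recovered whenever $m=\mathrm{o}(n)$.

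**Keywords** 1-step Huber-skip; Cointegration; Coupling; Minimax rates; Robust statistics; Unit roots.

## 1 Introduction

We study how much can be learned about an autoregression when some observations have been replaced by arbitrary values. The usual response in applied work is to drop the equations with large residuals and estimate again. Berenguer-Rico, Johansen & Nielsen (2019), hereafter BJN19, supply the empirical process theory for this practice. Their expansions concern samples without outliers, and they point to contaminated samples as the next goal. Here we find, up to a logarithm, the best precision available under contamination in non-explosive Gaussian autoregressions. At a unit root it can be better, by a power of $n$, than what outlier removal delivers.

### 1.1 The setup

Consider the $p$-dimensional model
$$X_t=AX_{t-1}+\varepsilon_t,\qquad t=1,\dots,n,\qquad X_0=0,\tag{1.1}$$
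with independent $\mathsf N(0,\Omega)$ innovations. The eigenvalues of $A$ may lie anywhere in the closed unit disc, with any multiplicity. This includes stationary, near-integrated, cointegrated, seasonal and I(2) processes.

We observe a series $Y$ that differs from $X$ at no more than $m$ dates. The dates and the replacement values may depend on the entire path $X$, so outliers can be isolated or come in long patches. The model is the replacement scheme of Donoho & Huber (1983).

For $p=1$, write $\rho$ for $A$. Given initial estimators $\tilde\rho,\tilde\sigma$ and a cut-off $c$, the 1-step Huber-skip estimator is
$$\hat\rho_{HS}=\frac{\sum_{t=1}^nY_{t-1}Y_t1_{(|Y_t-\tilde\rho Y_{t-1}|\le\tilde\sigma c)}}{\sum_{t=1}^nY_{t-1}^21_{(|Y_t-\tilde\rho Y_{t-1}|\le\tilde\sigma c)}}.\tag{1.2}$$
Like other robust regression estimators, it treats the pairs $(Y_{t-1},Y_t)$ as separate data points. It makes no use of the fact that the observed series returns to the true path after each outlier.

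### 1.2 Marked and weighted empirical processes of multi-step residuals

The return to the true path is visible in the $k$-step residuals $Y_{t+k}-A^kY_t$. The analysis has three parts.

First, one outlier spoils two $k$-step residuals, whatever the value of $k$. An average with bounded marks and weights therefore moves by $\mathrm O(m/n)$, while its sampling error is of order $(k/n)^{1/2}$. The two balance at the horizon $m^2/n$.

Second, we fit such averages at all dyadic horizons up to that point. Let $\delta=\max(m/n,n^{-1/2})$. Theorem 4.1 shows that the forecast distributions at all these horizons are estimated with a standardized error of order $\delta$. The constants do not depend on $A$ or $\Omega$.

Third, we show that little else can be learned. If two models have forecast distributions within a small multiple of $\delta/\log n$ at these horizons, then $m$ replacements turn a sample from one into a sample from the other with high probability. This is Theorem 4.2. It rests on a coupling of Markov chains that needs neither stationarity nor mixing.

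### 1.3 Applications and earlier work

For the following parameters the logarithm disappears, and the rates are exact when $m/n$ is below a small constant.

| Parameter | Optimal error | Clean rate retained for |
|---|---|---|
| Scalar stationary root | $n^{-1/2}+m/n$ | $m=\mathrm O(n^{1/2})$ |
| Scalar root $1-1/T$, $1\le T\le n$ | $(nT)^{-1/2}+m/(nT)$ | $m=\mathrm O\{(nT)^{1/2}\}$ |
| Scalar unit root | $n^{-1}$ | all such $m$ |
| Cointegrating coefficient in Example 4.1 | $n^{-1}+m/n^{3/2}$ | $m=\mathrm O(n^{1/2})$ |

At a unit root, outlier removal can have an error of order $m/n^{3/2}$, even if the outliers are identified perfectly. We also show that the innovation variance of a random walk can be estimated consistently with a fixed fraction of outliers, which is impossible for independent observations. Finally, we give a rank test for the I(1) model that tolerates $\mathrm o(n)$ outliers.

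Johansen & Nielsen (2016a,b) and BJN19 analyze outlier detection algorithms on clean data. Berenguer-Rico et al. (2023) analyze Least Trimmed Squares when the outlying errors fall outside the range of the good errors. Künsch (1984) and Martin & Yohai (1986) develop influence functions for stationary series. Outliers in integrated series are studied by Franses & Haldrup (1994), Lucas (1995) and Cavaliere & Georgiev (2009), among others. Yang & Sandberg (2026) study subsample estimators in contaminated dynamic models.

The closest work is that of Bhatia et al. (2016) and Ruwanpathirana & Tyagi (2026), who give estimators and error bounds for adversarially corrupted autoregressions. We know of no earlier upper and lower bounds that match across the range of persistence.

Several ingredients are borrowed. The robustness of minimum distance estimators, and the matching two-point bounds, are due to Donoho & Liu (1988) for independent data; see also Chen et al. (2018). Exponential weights and marks appear in Bierens (1982) and Singleton (2001). Multi-step fitting is a known protection against misspecification (Tiao & Xu, 1993). Transport distances were brought into time series robustness by Papantoni-Kazakos & Gray (1979), and Marton (1996) bounds the Hamming transport distance for contracting chains. Our coupling instead follows Lévy's midpoint construction, as do Komlós et al. (1975). The rank test builds on the observation of Shiller & Perron (1985) that span matters more than frequency, and on the principal components of Stock & Watson (1988).

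### 1.4 Outline

Section 2 defines the model and the estimator. Section 3 develops the coupling. Section 4 states the general bounds and their applications, and Section 5 concludes. Appendix A has auxiliary lemmas and Appendix B proves the theorems.

## 2 The model and the estimator

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Let $\mathsf{TV}\in[0,1]$ denote total variation distance and $\mathsf{KL}$ the Kullback–Leibler divergence. For two paths, let $d(X,Y)=\#\{1\le t\le n:X_t\ne Y_t\}$.

Let $\Theta_p$ consist of all $\theta=(A,\Omega)$ such that $\Omega$ is positive definite and the eigenvalues of $A$ have modulus at most one.

**Assumption 2.1.** *The series $X$ follows (1.1) with independent $\mathsf N(0,\Omega)$ innovations, where $\theta$ belongs to a known set $\Theta\subset\Theta_p$. The observed series satisfies $Y_0=0$ and $d(X,Y)\le m$ for a known $m\le n$.*

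Put $\delta=\max(m/n,n^{-1/2})$. Let $K$ be the largest power of two with $K\le n\delta^2$, and let $\mathcal K=\{1,2,4,\dots,K\}$.

Given $X_t$, the distribution of $X_{t+k}$ is $\mathsf N(A^kX_t,\Omega_k)$, where $\Omega_k=\sum_{j=0}^{k-1}A^j\Omega A'^j$. For a second parameter $\tilde\theta=(\tilde A,\tilde\Omega)$, define
$$B_k=\tilde\Omega_k^{-1/2}(A^k-\tilde A^k)\Omega_n^{1/2},\qquad M_k=\tilde\Omega_k^{-1/2}\Omega_k^{1/2},$$
$$D_k(\theta,\tilde\theta)=\|B_k\|+\|M_kM_k'-I\|.\tag{2.1}$$
Since $\Omega_n=\mathsf{Var}(X_n)$, the first term is the standardized error of the $k$-step point forecast from a typical origin. The second is the relative error of the forecast variance.

Write $\operatorname{av}$ for the average over $t=1,\dots,n-K$. The marked and weighted empirical process of $k$-step residuals is
$$\mathbb F_k(\tilde\theta,b,u;Y)=\operatorname{av}\,e^{\mathrm ib'Y_t}\big[\exp\{\mathrm iu'\tilde\Omega_k^{-1/2}(Y_{t+k}-\tilde A^kY_t)\}-e^{-|u|^2/2}\big].\tag{2.2}$$
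The weights are scaled robustly by restricting $b$ to $\mathcal B(Y)=\{b:\operatorname{av}1_{(|b'Y_t|\le1)}\ge1/2\}$. Let
$$Q(\tilde\theta;Y)=\max_{k\in\mathcal K}\ \sup_{b\in\mathcal B(Y)}\ \sup_{|u|\le1}|\mathbb F_k(\tilde\theta,b,u;Y)|.\tag{2.3}$$
The estimator $\hat\theta$ is any point of $\Theta$ with $Q(\hat\theta;Y)\le\inf_\Theta Q(\cdot\,;Y)+\delta$. It requires no knowledge of the roots or the order of integration.

## 3 Techniques for comparing contaminated models

**Definition 3.1.** *The parameters $\theta,\tilde\theta$ are **confounded** if there is a coupling of a path $X$ generated by $\theta$ and a path $\tilde X$ generated by $\tilde\theta$ such that $\mathsf P\{d(X,\tilde X)>m\}\le1/5$.*

**Lemma 3.1.** *Let $\theta,\tilde\theta$ be confounded and let $\chi$ be a real function of the parameter. Every estimator of $\chi$ errs by at least $|\chi(\theta)-\chi(\tilde\theta)|/2$ with probability at least $2/5$, either under $\theta$ with at most $m$ outliers or under $\tilde\theta$ with none.*

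*Proof.* Under $\theta$, the adversary draws $\tilde X$ from its conditional law given $X$. It reports $Y=\tilde X$ if $d(X,\tilde X)\le m$, and $Y=X$ otherwise. With probability at least $4/5$ the estimator then takes the same value in the two situations, and so makes the stated error in one of them. $\square$

The next lemma constructs couplings. Let $X,\tilde X$ be Markov chains on $\mathbb R^p$, started at zero, whose transition kernels $P,\tilde P$ have positive densities. Let $\tau$ be a power of two and $N\ge1$. We call $(X_\tau,X_{2\tau},\dots,X_{N\tau})$ the skeleton, and put
$$\pi_k=\max_{0\le t\le N\tau}\mathsf E\,\mathsf{TV}\{P^k(X_t,\cdot),\tilde P^k(X_t,\cdot)\}.$$

**Lemma 3.2.** *Take any coupling of the two skeletons, and let $H$ be the number of skeleton dates at which they differ. It extends to a coupling of the paths on $1,\dots,N\tau$ with at most $2\tau H+V$ disagreements, where $V\ge0$ and*
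$$\mathsf EV\le4N\tau\sum_{k=1,2,4,\dots,\tau/2}\pi_k.$$

*Proof.* 1. *Construction.* Proceed through $k=\tau/2,\tau/4,\dots,1$. Suppose both paths have been drawn at all multiples of $2k$. For each odd multiple $t$ of $k$, independently, draw $(X_t,\tilde X_t)$ from a maximal coupling of two bridge laws: that of $X_t$ given $X_{t-k},X_{t+k}$, and that of $\tilde X_t$ given $\tilde X_{t-k},\tilde X_{t+k}$. By the Markov property, each path has the correct distribution.

2. *Counting disagreements.* Call $t$ a first failure if the paths agree at $t\pm k$ but not at $t$. Let $V$ be the sum of $2k$ over all first failures. At most $2\tau H$ dates are less than $\tau$ away from a skeleton disagreement. For any other disagreement, descend through the dyadic intervals containing it until the paths first differ at a midpoint. This places it in $(t-k,t+k)$ for a first failure $t$.

3. *The probability of a first failure.* For two laws $\mu,\nu$ of a pair $(U,W)$, the triangle inequality gives
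$$\mathsf E_\mu\mathsf{TV}(\mu_{U|W},\nu_{U|W})\le\mathsf{TV}(\mu,\nu)+\mathsf{TV}(\mu_W,\nu_W)\le2\mathsf{TV}(\mu,\nu).$$
Apply this to the laws of the states at $t$ and $t+k$ under $P$ and $\tilde P$, both started from $X_{t-k}$. Their expected distance is at most $2\pi_k$. Hence $t$ is a first failure with probability at most $4\pi_k$. There are $N\tau/(2k)$ midpoints at level $k$, which gives the bound. $\square$

## 4 Optimal rates under contamination

### 4.1 The general bounds

**Theorem 4.1.** *Suppose Assumption 2.1 holds and let $0<\gamma<1$. There are constants $\delta_0,C>0$, depending only on $p$ and $\gamma$, with the following property. If $\delta\le\delta_0$, then for every $\theta\in\Theta$ there is an event of probability at least $1-\gamma$, determined by $X$, on which*
$$\max_{k\in\mathcal K}D_k(\theta,\hat\theta)\le C\delta\qquad\text{for all $Y$ with }d(X,Y)\le m.$$

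**Theorem 4.2.** *Let $n\ge p$, $0\le m\le n$ and $\theta,\tilde\theta\in\Theta_p$. There is a coupling of the two paths with*
$$\mathsf P\{d(X,\tilde X)>m\}\le C\delta^{-1}\sum_{k\in\mathcal K}D_k(\theta,\tilde\theta),$$
*where $C$ depends only on $p$. In particular, for some $c>0$ depending only on $p$, the parameters are confounded whenever*
$$\max_{k\in\mathcal K}D_k(\theta,\tilde\theta)\le c\delta/\log(2K).$$

The two theorems use the same neighbourhoods of $\theta$. The estimator falls in the neighbourhood of radius $C\delta$, while no method can reliably separate $\theta$ from any point in the neighbourhood of radius $c\delta/\log(2K)$. Through Lemma 3.1, this bounds the attainable error for every function of the parameter. The radii agree up to a constant when $m=\mathrm O(n^{1/2})$.

We take $\delta_0$ so small that $C\delta_0\le1/2$. The next result shows that the fitted law of the series, sampled every $K$ periods, stays within a bounded divergence of the truth.

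**Corollary 4.1.** *On the event in Theorem 4.1, the Kullback–Leibler divergence between the laws of $(X_K,X_{2K},\dots,X_{\lfloor n/K\rfloor K})$ under $\theta$ and under $\hat\theta$ is bounded by a constant depending only on $p,\gamma$.*

*Proof.* There are at most $n/K\le2/\delta^2$ transitions. Each contributes $\mathrm O(\delta^2)$ by Lemma A.2. $\square$

**Remark 4.1.** *An autoregression with $l$ lags becomes a first order autoregression of dimension $pl$, with a nonsingular innovation variance, when the data are stacked in non-overlapping blocks of length $l$. The theorems then apply with outliers counted by blocks.*

### 4.2 Exact rates for roots and cointegrating coefficients

Let $p=1$ and $\theta=(\rho,\sigma^2)$ with $|\rho|\le1$. Define
$$T=\min\{n,(1-|\rho|)^{-1}\},\qquad s=(nT)^{-1/2}.$$
Here $T$ is the memory of the process, and $s$ is the order of the least squares error on clean data.

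**Theorem 4.3.** *Suppose Assumption 2.1 holds with $\Theta=\Theta_1$ and let $0<\gamma<1$. There are constants $\delta_0,c,C>0$, depending only on $\gamma$, such that for $\delta\le\delta_0$ and all $\rho,\sigma$:*

*(a) with probability at least $1-\gamma$, $|\hat\rho-\rho|\le C(s+ms^2)$ for all $Y$ with $d(X,Y)\le m$;*

*(b) $(\rho,\sigma^2)$ is confounded with some $(\tilde\rho,\sigma^2)\in\Theta_1$ for which $|\tilde\rho-\rho|\ge c(s+ms^2)$.*

The number of outliers that can be absorbed without loss of rate is therefore of order $1/s$, the square root of the Fisher information. This rule does not extend to all super-consistent parameters.

**Example 4.1.** *Let $X_{2t}=X_{2,t-1}+v_t$ and $X_{1t}=\beta X_{2t}+u_t$, with independent standard normal $u_t,v_t$, and let $\Theta$ be indexed by $\beta$. For $a=(1,-\tilde\beta)'$ we have $a'\tilde\Omega a=1$ and $a'(A-\tilde A)=(0,\beta-\tilde\beta)$. Hence $D_1\ge n^{1/2}|\beta-\tilde\beta|$, and Theorem 4.1 gives*
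$$|\hat\beta-\beta|\le C(n^{-1}+mn^{-3/2}).$$
*This rate is exact. The divergence between two clean samples is at most $n^2(\beta-\tilde\beta)^2/2$, which accounts for the first term. For the second, use the same path $X_2$ in both models and couple each $X_{1t}$ maximally. The expected number of disagreements is at most $n^{3/2}|\beta-\tilde\beta|$.*

### 4.3 The logarithmic factor

The gap between Theorems 4.1 and 4.2 reflects a real effect. To change the apparent variance of a random walk, the adversary has to spend outliers on many time scales separately.

**Theorem 4.4.** *Suppose Assumption 2.1 holds with $p=1$, $\rho=1$ known and $\sigma>0$ unknown. Let $n^{3/4}\le m\le n/8$. There are universal constants $c,C>0$ such that, for large $n$:*

*(a) there is an estimator $\hat\sigma$ for which, with probability at least $1-1/n$ and for all $Y$ with $d(X,Y)\le m$,*
$$|\hat\sigma/\sigma-1|\le C\delta\,\frac{\log\log n}{\log n};$$

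*(b) the scales $\sigma$ and $\sigma(1+c\delta/\log n)$ are confounded.*

**Remark 4.2.** *For white noise, $\rho=0$, a maximal coupling of each observation shows that $\sigma$ and $\sigma(1+c\delta)$ are confounded. For both white noise and the random walk, $D_k=|\sigma^2/\tilde\sigma^2-1|$ at every horizon. Thus no criterion based only on the numbers $D_k$ can narrow the gap between Theorems 4.1 and 4.2 by more than a factor of order $\log\log n$.*

### 4.4 Outlier removal

We give outlier removal the most favourable conditions: either it starts from the true parameters, or it is told the dates of the outliers. Let $W$ be a standard Brownian motion on $[0,1]$.

**Theorem 4.5.** *Let $X$ be a standard Gaussian random walk. Suppose $m/n^{1/2}\to\infty$ and $m/n\to0$.*

*(a) Take $\tilde\rho=\tilde\sigma=1$ and a fixed $c>0$ in (1.2). There is a uniformly bounded deterministic array $o_t$, with at most $m$ non-zero terms, such that for $Y_t=X_t+o_t$ and some $\kappa\ne0$,*
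$$\frac{n^{3/2}}m(\hat\rho_{HS}-1)\xrightarrow{\mathsf D}\frac{\kappa W_1}{\int_0^1W_u^2du}.$$
*The least squares estimators computed from $Y$ and from $X$ differ by $\mathrm o_{\mathsf P}(n^{-1})$.*

*(b) There is a data dependent set of at most $m$ outlier dates with the following property. If $\hat\rho_{del}$ is the least squares estimator after deleting exactly the equations that involve an outlier, then*
$$\frac{n^{3/2}}m(\hat\rho_{del}-1)\xrightarrow{\mathsf D}-\frac{|W_1|}{\pi^{1/2}\int_0^1W_u^2du}.$$

In (a), the outliers are harmless until one tries to remove them. In (b), the Dickey–Fuller statistic $n(\hat\rho_{del}-1)$ tends to $-\infty$, so a true unit root is rejected with probability tending to one. In both cases the estimator of Section 2 has error $\mathrm O_{\mathsf P}(n^{-1})$ by Theorem 4.3.

### 4.5 Testing the cointegration rank

For the rank, one can recover the clean test statistic itself. Let $J=\lfloor\delta^{-1/4}\rfloor$ and $t_j=\lfloor jn/J\rfloor$. Put $Z_0=0$, and for $j=1,\dots,J$ let $n^{1/2}Z_j$ be the coordinatewise median of $Y_{t_j-2m},\dots,Y_{t_j}$.

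To test that the rank is at most $r$, let $U_j$ hold the coordinates of $Z_j$ along the $p-r$ leading orthonormal eigenvectors of $\Sigma=J^{-1}\sum_{j=1}^JZ_{j-1}Z_{j-1}'$. Define
$$S_{00}=\sum_{j=1}^J\Delta U_j\Delta U_j',\qquad S_{01}=\sum_{j=1}^J\Delta U_jU_{j-1}',\qquad S_{11}=\frac1J\sum_{j=1}^JU_{j-1}U_{j-1}',$$
$$\mathcal R_r(Y)=\operatorname{tr}(S_{00}^{-1}S_{01}S_{11}^{-1}S_{01}').$$
Set $\mathcal R_r=\infty$ if $S_{00}$ is singular or $S_{11}$ has an eigenvalue below $1/J$. Let $LR_r(X)$ be the trace statistic of Johansen (1995) for model (1.1), computed from the clean series.

**Theorem 4.6.** *Suppose Assumption 2.1 holds with $\theta$ fixed and $m=\mathrm o(n)$. Let $A=I+\alpha\beta'$, where $\alpha,\beta$ are $p\times r$ of rank $r<p$ and the eigenvalues of $I_r+\beta'\alpha$ lie inside the unit circle. Then, uniformly over $Y$ with $d(X,Y)\le m$,*
$$\mathcal R_r(Y)=LR_r(X)+\mathrm o_{\mathsf P}(1),$$
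*and, with probability tending to one, $\mathcal R_{r_0}(Y)=\infty$ for all $r_0<r$.*

The usual critical values therefore apply. The approximation carries over to contiguous alternatives, against which no asymptotic power is lost.

## 5 Concluding remarks

In a non-explosive Gaussian autoregression with $m$ arbitrary outliers, the attainable precision is governed, up to a logarithm, by the forecast distributions at horizons up to $m^2/n$. Marked and weighted empirical processes of residuals reach this precision once they are formed at all those horizons. Roots near unity and the cointegration rank then survive far more than $n^{1/2}$ outliers.

The results assume Gaussian innovations, a zero initial value and a known bound on the number of outliers. Explosive roots and deterministic terms are not covered. The outliers affect the recorded values only and do not enter the dynamics. We have not optimized constants or studied the numerical minimization of (2.3). An exact description of the logarithmic factor for general $A$ remains open.

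## A Auxiliary results

Throughout, $\theta\in\Theta_p$, and unnumbered constants $c,C$ may change from line to line. Write
$$z_t=\Omega_n^{-1/2}X_t,\qquad e_{tk}=\Omega_k^{-1/2}(X_{t+k}-A^kX_t).$$
Then $\mathsf{Var}(z_t)\le I$ for $t\le n$, and $e_{tk}$ is $\mathsf N(0,I)$ and independent of $X_1,\dots,X_t$.

### A.1 Growth of forecast variances

**Lemma A.1.** *For $0<\nu\le1$ there is $c>0$, depending only on $p,\nu$, such that $\Omega_k\ge c\,\Omega_{2n}$ whenever $k\ge\max(\nu n,p)$.*

*Proof.* Put $j=\lfloor k/p\rfloor\ge k/(2p)$, $G=A^j$ and $L=\lceil4p/\nu\rceil$, so that $Lj\ge2n$. The eigenvalues of $G$ lie in the unit disc, so its characteristic polynomial has coefficients bounded by $2^p$. By the Cayley–Hamilton theorem, $G^l=\sum_{i<p}a_{li}G^i$ for $l<L$, with $a_{li}$ bounded in terms of $p,L$. For any vector $v$, the Cauchy–Schwarz inequality gives
$$v'\Omega_{2n}v\le\sum_{l<L}|\Omega_j^{1/2}G'^lv|^2\le C\sum_{i<p}|\Omega_j^{1/2}G'^iv|^2=Cv'\Omega_{pj}v\le Cv'\Omega_kv.\qquad\square$$

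**Lemma A.2.** *Let $P,\tilde P$ be the kernels of $\theta,\tilde\theta$. Let $n\ge p$ and $t\le2n$. There is $C$, depending only on $p$, such that*
$$\mathsf E\,\mathsf{KL}\{P^k(X_t,\cdot),\tilde P^k(X_t,\cdot)\}\le CD_k^2\qquad\text{if }D_k\le1/2,$$
*and $\mathsf E\,\mathsf{TV}\{P^k(X_t,\cdot),\tilde P^k(X_t,\cdot)\}\le CD_k$ without restriction.*

*Proof.* Twice the divergence equals $|B_kz_t|^2+\sum_j(\lambda_j-1-\log\lambda_j)$, where $\lambda_j$ are the eigenvalues of $M_kM_k'$. Lemma A.1 with $\nu=1$ gives $\mathsf E|z_t|^2\le C$, and the first bound follows. The second follows from Pinsker's inequality if $D_k\le1/2$, and is trivial otherwise. $\square$

### A.2 Dispersion of the regressors

**Lemma A.3.** *For $\eta,\gamma>0$ there are $c,n_0>0$, depending only on $p,\eta,\gamma$, such that for $n\ge n_0$, with probability at least $1-\gamma$,*
$$\sup_{|v|=1}\#\{1\le t\le n:|v'z_t|\le c\}\le\eta n.$$

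*Proof.* Draw $t_1,\dots,t_p$ independently and uniformly from $1,\dots,n$. Let $\varsigma(Z)$ be the smallest singular value of $Z=(z_{t_1},\dots,z_{t_p})$. If the stated bound fails, then $\mathsf P\{\varsigma(Z)\le cp^{1/2}\mid X\}\ge\eta^p$. It therefore suffices to make $\mathsf P\{\varsigma(Z)\le cp^{1/2}\}\le\gamma\eta^p$.

Let $0<\nu<1$ and $\nu n\ge p$. Except with probability $3p^2\nu$, the dates $0,t_1,\dots,t_p$ are at least $\nu n$ apart. For such dates, Lemma A.1 bounds from below the conditional variance of each $z_{t_i}$ given those at earlier dates. Thus $Z$ has a Lebesgue density bounded by a constant $C_\nu$ depending only on $p,\nu$. Also $\mathsf E\operatorname{tr}(Z'Z)\le p^2$. For any $R>0$,
$$\mathsf P\{\varsigma(Z)\le cp^{1/2}\}\le3p^2\nu+p^2/R+C_\nu\operatorname{Leb}\{Z:\operatorname{tr}(Z'Z)\le R,\ \varsigma(Z)\le cp^{1/2}\}.$$
The last measure vanishes as $c\downarrow0$, since the singular matrices form a null set. Choose $\nu$, then $R$, then $c$. $\square$

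### A.3 A maximal inequality

Let $\mathbb G_k(b,a)=\operatorname{av}e^{\mathrm ib'z_t}(e^{\mathrm ia'e_{tk}}-e^{-|a|^2/2})$, so that $\mathbb F_k(\theta,b,u;X)=\mathbb G_k(\Omega_n^{1/2}b,u)$.

**Lemma A.4.** *If $K\le n/2$, then $\mathsf E\max_{k\in\mathcal K}\sup_{|a|,|b|\le R}|\mathbb G_k(b,a)|\le C\delta$, where $C$ depends only on $p,R$.*

*Proof.* Fix $k$ and split the dates into residue classes modulo $k$, each with at most $2n/k$ members. Within a class the summands are martingale differences, and so are their partial derivatives in $(a,b)$. The derivatives of order at most $p+1$ have bounded second moments on the ball of radius $2R$ in $\mathbb R^{2p}$, because $z_t,e_{tk}$ are Gaussian with variances at most $I$.

By orthogonality, the sum over a class has expected squared Sobolev norm of order $p+1$ at most $Cn/k$. Since $p+1$ exceeds half the dimension, this norm dominates the supremum norm. Adding the $k$ classes and dividing by $n-K$ gives $\mathsf E\sup|\mathbb G_k|\le C(k/n)^{1/2}$. The sum over $k\in\mathcal K$ is at most $C(K/n)^{1/2}\le C\delta$. $\square$

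## B Proofs of the main results

### Proof of Theorem 4.1

All constants depend only on $p,\gamma$. We choose $\delta_0$ last, and small enough that $K\le n/2$.

1. *The event.* By Lemma A.3 and Markov's inequality there are $0<c_1\le1\le C_1$ such that, with probability at least $1-2\gamma/3$,
$$\sup_{|v|=1}\operatorname{av}1_{(|v'z_t|\le c_1)}\le1/20,\qquad\operatorname{av}1_{(|z_t|>C_1)}\le1/20.\tag{B.1}$$
Put $c_0=1/C_1$ and $\Lambda=400/c_1^2$. By Lemma A.4 there is $C_2$ such that, with probability at least $1-\gamma/3$,
$$\max_{k\in\mathcal K}\sup_{|a|,|b|\le2\Lambda}|\mathbb G_k(b,a)|\le C_2\delta.\tag{B.2}$$
On the intersection of these events the remaining argument is deterministic.

2. *Passing from $Y$ to $X$.* The pairs $(Y_t,Y_{t+k})$ and $(X_t,X_{t+k})$ differ for a fraction at most $4\delta$ of the dates. Replacing $Y$ by $X$ thus changes $\mathbb F_k$ by at most $16\delta$. For small $\delta$, (B.1) also gives
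$$\{b:|\Omega_n^{1/2}b|\le c_0\}\subset\mathcal B(Y)\subset\{b:|\Omega_n^{1/2}b|\le1/c_1\}.$$
The second inclusion and (B.2) give $Q(\theta;Y)\le(C_2+16)\delta$, so that $Q(\hat\theta;Y)\le(C_2+17)\delta$.

Fix $k\in\mathcal K$ and let $B,M$ be the matrices $B_k,M_k$ for $\tilde\theta=\hat\theta$. The standardized residual of $X$ under $\hat\theta$ is $Me_{tk}+Bz_t$. By the first inclusion, for $|b|\le c_0$ and $|u|\le1$,
$$\big|\operatorname{av}e^{\mathrm ib'z_t}\{e^{\mathrm iu'(Me_{tk}+Bz_t)}-e^{-|u|^2/2}\}\big|\le(C_2+33)\delta.\tag{B.3}$$

3. *The matrices $M,B$ are bounded.* We use the Fejér kernel
$$\mathsf g(x)=\int_{-1}^1(1-|y|)e^{\mathrm iyx}dy=\frac{\sin^2(x/2)}{(x/2)^2}.$$
It satisfies $1-x^2/12\le\mathsf g(x)\le\min(1,4/x^2)$ and $\int\mathsf g=2\pi$. Also $\mathsf g(jx)\le\mathsf g(x)$ for integers $j\ge1$.

Fix a unit vector $u$ and write $u'(Me_{tk}+Bz_t)=\lambda\zeta_t$, where $\zeta_t=a'e_{tk}+v'z_t$, $|a|^2+|v|^2=1$ and $\lambda>0$. Apply (B.3) at $(0,yu)$ and integrate against $1-|y|$. This gives $\operatorname{av}\mathsf g(\lambda\zeta_t)\ge11/12-C\delta$.

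Suppose $\lambda\ge\Lambda$, and put $\mu=\lambda/\lfloor\lambda/\Lambda\rfloor\in[\Lambda,2\Lambda]$. Let $\xi$ be standard normal. Integrating (B.2) in the same way,
$$11/12-C\delta\le\operatorname{av}\mathsf g(\mu\zeta_t)\le\operatorname{av}\mathsf E_\xi\,\mathsf g\{\mu(|a|\xi+v'z_t)\}+C_2\delta.\tag{B.4}$$
If $|a|\ge\Lambda^{-1/2}$, the bound on the normal density shows that each expectation is at most $(2\pi/\Lambda)^{1/2}<1/4$.

If $|a|<\Lambda^{-1/2}$, then $|v|\ge1/2$, so $|v'z_t|>c_1/2$ for at least $19/20$ of the dates. For those dates the expectation is at most
$$\mathsf P(|a||\xi|>c_1/4)+\frac{64}{(\Lambda c_1)^2}\le\frac{16}{\Lambda c_1^2}+\frac{64}{(\Lambda c_1)^2}<\frac1{20}.$$
In both cases the last average in (B.4) is below $1/4$, which is a contradiction for small $\delta$. Hence $\lambda<\Lambda$ for every $u$, and $\|M\|,\|B\|\le\Lambda$.

4. *The forecast variance.* Let $\phi(b)=\operatorname{av}e^{\mathrm ib'z_t}$. Fix $u$ with $|u|=c_0/\Lambda$, and put
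$$v=B'u,\qquad\kappa=\exp\{(|M'u|^2-|u|^2)/2\}.$$
By item 3, $|v|\le c_0$ and $|M'u|\le c_0$. Apply (B.2) at $(b+v,M'u)$ and combine with (B.3) to get
$$|\phi(b+v)-\kappa\phi(b)|\le C\delta\qquad\text{for }|b|\le c_0.\tag{B.5}$$
Taking $b=0$ gives $\phi(v)=\kappa+\mathrm O(\delta)$. Taking $b=-v$ gives $1=\kappa\overline{\phi(v)}+\mathrm O(\delta)$. Thus $\kappa=1+\mathrm O(\delta)$, so that $u'(MM'-I)u=\mathrm O(\delta)$. This holds for all $u$ on a sphere of fixed radius, and therefore $\|MM'-I\|\le C\delta$.

5. *The point forecast.* Now (B.5) gives $|\phi(b+v)-\phi(b)|\le C\delta$ for $|b|\le c_0$. Suppose $v\ne0$ and let $j=\lfloor c_0/|v|\rfloor\ge1$. Summing over $b=0,v,\dots,(j-1)v$ yields $|\phi(jv)-1|\le Cj\delta$.

On the other hand, $c_0/2\le|jv|\le c_0$. By (B.1), $c_0c_1/2\le|jv'z_t|\le1$ for at least $9/10$ of the dates, so
$$1-\operatorname{Re}\phi(jv)\ge\tfrac9{10}\{1-\cos(c_0c_1/2)\}.$$
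Hence $j\ge c/\delta$ and $|v|\le c_0/j\le C\delta$. It follows that $\|B\|\le C\delta$. $\square$

### Proof of Theorem 4.2

We may assume that $D_k\le1/2$ for all $k\in\mathcal K$, as the bound is otherwise trivial. Use Lemma 3.2 with $\tau=K$ and $N=\lceil n/K\rceil$, so that $NK\le2n$ and $N\le4/\delta^2$.

Couple the two skeletons maximally, as random vectors. The chain rule, Lemma A.2 and Pinsker's inequality give
$$\mathsf P(H>0)\le CN^{1/2}D_K\le CD_K/\delta.$$
If $K=1$, then $V=0$. If $K\ge2$, then $\delta=m/n$, and Lemmas 3.2 and A.2 give
$$\mathsf P(V>m)\le\mathsf EV/m\le C\delta^{-1}\textstyle\sum_{k\in\mathcal K}D_k.$$
Add the two probabilities. The last claim follows since $\mathcal K$ has $1+\log_2K$ elements. $\square$

### Proof of Theorem 4.3

Since $|\rho|\ge1-1/T$, we have $|\rho|^j\ge1/2$ for $j\le T/2$. Hence, for $k\le n$,
$$\min(k,T)/8\le\Omega_k/\sigma^2\le\min(k,T).\tag{B.6}$$

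1. *Part (a).* Theorem 4.1 gives $\hat\Omega_k\le2\Omega_k$. Together with (B.6), it then gives
$$|\hat\rho^k-\rho^k|\le C\delta(k/T)^{1/2}\qquad\text{for }k\in\mathcal K.\tag{B.7}$$
Let $k$ be the largest element of $\mathcal K$ not exceeding $\max(1,T/2)$, so that $k\ge\min(K,T/4)$.

If $k\ge2$, then $|\rho|\ge3/4$, and (B.7) at horizon one shows that $\hat\rho$ has the sign of $\rho$ for small $\delta$. Also $|\rho|^k\ge1/2$, so $|\hat\rho|^k\ge1/4$. The mean value theorem gives $|\hat\rho^k-\rho^k|\ge k|\hat\rho-\rho|/4$. This inequality is trivial for $k=1$. Using $K>n\delta^2/2$,
$$|\hat\rho-\rho|\le C\delta(kT)^{-1/2}\le C\delta\{(KT)^{-1/2}+T^{-1}\}\le C(s+ms^2).$$

2. *Part (b) when $ms\le1$.* By scaling, and by multiplying $X_t$ by $(-1)^t$ if necessary, take $\sigma=1$ and $\rho\ge0$. Let $\tilde\rho=\rho-\eta$, where $\eta=c_*\max(s,ms^2)$ and $c_*\le1/e$ is a small constant. When $ms\le1$, the divergence between the two samples is at most $\eta^2nT/2=c_*^2/2$. A maximal coupling then suffices.

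3. *Short horizons when $ms>1$.* Now $T<n\delta^2$, so $T=1/(1-\rho)$, and $\eta T=c_*m/n$. Let $L\ge1$ be a universal constant, chosen in item 4. Let $\tau$ be the power of two in $[LT,2LT)$ and $N=\lceil n/\tau\rceil$. For small $\delta$ we have $\tau\le n$. Moreover, $\rho^\tau\le e^{-L}$ and $|\tilde\rho|^\tau\le e^{-L}$.

For $k\le\tau$,
$$|\tilde\rho^k-\rho^k|\le k\eta,\qquad|\tilde\Omega_k-\Omega_k|\le k^2\eta,\qquad\Omega_k\ge k/(16L).$$
For $c_*$ small in terms of $L$, this gives $D_k\le C_L\eta(kT)^{1/2}$. The sum over dyadic $k\le\tau$ is at most $C_L\eta T$. By Lemma A.2, the variable $V$ in Lemma 3.2 satisfies $\mathsf EV\le C_Lc_*m$.

4. *The skeleton when $ms>1$.* Let $(\xi,\tilde\xi)$ be a maximal coupling of $\mathsf N(\mu,1)$ and $\mathsf N(\tilde\mu,\varsigma^2)$, with densities $\mathsf f,\tilde{\mathsf f}$ and $|\varsigma-1|\le1/2$. For a universal $C_0$,
$$\mathsf E(1+|\xi-\tilde\xi|)1_{(\xi\ne\tilde\xi)}\le\int(1+|x-\mu|)|\mathsf f-\tilde{\mathsf f}|\,dx\le C_0(|\mu-\tilde\mu|+|\varsigma-1|).$$
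The last step follows by differentiating the density when $|\mu-\tilde\mu|\le1$, and from the first moments otherwise.

Couple $U_j=X_{j\tau}/\Omega_\tau^{1/2}$ and $\tilde U_j=\tilde X_{j\tau}/\Omega_\tau^{1/2}$ maximally at each transition. Here $|\varsigma-1|\le C_L\eta T$, the conditional means differ by at most $e^{-L}|U_j-\tilde U_j|+\tau\eta|U_j|$, and $\mathsf E|U_j|\le2$. Thus $w_j=\mathsf E(1+|U_j-\tilde U_j|)1_{(U_j\ne\tilde U_j)}$ satisfies $w_0=0$ and
$$w_{j+1}\le C_0e^{-L}w_j+C_L\eta T.$$
Choose $L$ with $C_0e^{-L}\le1/2$. Then $\mathsf EH\le C_LN\eta T$, and Lemma 3.2 gives $\mathsf Ed(X,\tilde X)\le C_Lc_*m$. Take $c_*$ small and apply Markov's inequality. $\square$

### Proof of Theorem 4.4

Part (b) follows from Theorem 4.2, since $D_k=|\sigma^2/\tilde\sigma^2-1|$. For part (a), let $\ell=\log n$.

1. *Typical paths.* Call a path $x$ with $x_0=0$ typical for $\sigma$ if
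$$|x_{t+k}-x_t|\le C_3\sigma(k\ell)^{1/2},\tag{B.8}$$
$$\Big|\sum_{t\in I}\big[\cos\{uk^{-1/2}(x_{t+k}-x_t)\}-e^{-u^2\sigma^2/2}\big]\Big|\le C_4(|I|k\ell)^{1/2},\tag{B.9}$$
for all $0\le t<t+k\le n$, all integer intervals $I\subset[0,n-k]$ and all $0\le u\le1/\sigma$.

For large $C_3,C_4$, the path $X$ is typical for the true $\sigma$ with probability at least $1-1/n$. Indeed, (B.8) follows from a union bound. For (B.9), split $I$ into residue classes modulo $k$, within which the terms are independent. Apply Hoeffding's inequality to all of the $\mathrm O(n^3)$ arithmetic progressions, with $u\sigma$ on a grid of mesh $1/n$. Then add the classes using the Cauchy–Schwarz inequality. By (B.8), moving off the grid costs at most $C_3\ell^{1/2}$.

2. *The estimator.* Let $\hat\sigma$ be any value for which some typical path lies within distance $m$ of $Y$. Such a value exists when $X$ is typical. It then suffices to compare two paths $x,\tilde x$ with $d(x,\tilde x)\le2m$ that are typical for $\sigma_1\ge\sigma_2$, respectively.

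Scale so that $\sigma_1=1$, and put $\Gamma=e^{-\sigma_2^2/2}-e^{-1/2}\ge(1-\sigma_2)/4$. Fix $k\le n^{1/4}$ and let
$$q_t=\cos\{k^{-1/2}(\tilde x_{t+k}-\tilde x_t)\}-\cos\{k^{-1/2}(x_{t+k}-x_t)\}.$$
By (B.9) with $u=1$, every interval $I$ satisfies
$$\Big|\sum_{t\in I}q_t-\Gamma|I|\Big|\le C\min\{|I|,(|I|k\ell)^{1/2}\}.\tag{B.10}$$

3. *Runs of disagreement.* Split the dates where $x\ne\tilde x$ into maximal runs, with lengths $l_1,l_2,\dots$ summing to at most $2m$.

Consider a run with $l_j>k$. The dates $t$ with both $t$ and $t+k$ in the run form an interval. There are at most $2k$ other dates with $t$ or $t+k$ in the run. By (B.10), and since $|q_t|\le2$, these dates contribute at most $\Gamma l_j+C\min\{l_j,(l_jk\ell)^{1/2}\}$ to $\sum q_t$.

For all remaining dates, $|q_t|\le y_t+y_{t+k}$, where $y_t=\min(2,k^{-1/2}|x_t-\tilde x_t|)$, and only runs with $l_j\le k$ are involved. The paths agree just before each run, so (B.8) gives $|x_t-\tilde x_t|\le C(l_j\ell)^{1/2}$ within it. Such a run contributes at most $Cl_j\min\{1,(\ell l_j/k)^{1/2}\}$.

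Compare these upper bounds with (B.10) for $I=[0,n-k]$. As $n-k-2m\ge n/2$,
$$\Gamma n/2\le C(nk\ell)^{1/2}+C\sum_jl_j\min\{1,(\ell k/l_j)^{1/2},(\ell l_j/k)^{1/2}\}.$$

4. *Summing over horizons.* Add this inequality over the dyadic $k\le n^{1/4}$, of which there are at least $c\ell$. For each run, the minima sum to at most $C\log\ell$. Hence
$$c\,\Gamma n\ell\le Cn^{5/8}\ell^{1/2}+Cm\log\ell.$$
Since $m\ge n^{3/4}$, we get $1-\sigma_2/\sigma_1\le C\delta(\log\ell)/\ell$, which proves (a). $\square$

### Proof of Theorem 4.5

Over the last $2m$ dates, $X_t=X_n+\mathrm O_{\mathsf P}(m^{1/2})$ uniformly. These dates contribute $\mathrm O_{\mathsf P}(mn)=\mathrm o_{\mathsf P}(n^2)$ to the denominators. Further, $(n^{-1/2}X_n,n^{-2}\sum X_{t-1}^2)$ converges in distribution to $(W_1,\int_0^1W_u^2du)$.

1. *Part (a).* Let $\psi(x)=x1_{(|x|\le c)}$ and $h(a)=\mathsf E\psi(\varepsilon_1+a)$. The function $h$ is odd, bounded, and positive for $a>0$. Thus $h(2a)\ne2h(a)$ for some $a>0$. Let $o_t$ repeat the pattern $(a,2a,0)$ over the last $3\lfloor m/2\rfloor$ dates and be zero before. This adds the pattern $(a,a,-2a)$ to the increments.

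The numerator of $\hat\rho_{HS}-1$ is $\sum Y_{t-1}\psi(\Delta Y_t)$. The dates before the pattern give a martingale of order $\mathrm O_{\mathsf P}(n)=\mathrm o_{\mathsf P}(mn^{1/2})$. By the law of large numbers, the other dates give
$$mX_n\{h(a)-h(2a)/2\}+\mathrm o_{\mathsf P}(mn^{1/2}).$$
The denominator is $\mathsf P(|\varepsilon_1|\le c)\sum X_{t-1}^2+\mathrm o_{\mathsf P}(n^2)$. The limit follows with $\kappa=\{h(a)-h(2a)/2\}/\mathsf P(|\varepsilon_1|\le c)$.

For least squares, use $2\sum Y_{t-1}\Delta Y_t=Y_n^2-\sum(\Delta Y_t)^2$ and $Y_n=X_n$. The outliers change the numerator by $\mathrm O_{\mathsf P}(m)=\mathrm o_{\mathsf P}(n)$ and the denominator by $\mathrm o_{\mathsf P}(n^2)$.

2. *Part (b).* Among $t=n-2m+1,n-2m+3,\dots,n-1$, place an outlier at $t$ if $\varepsilon_t+\varepsilon_{t+1}$ has the sign of $X_{n-2m}$. Equations $t$ and $t+1$ are then deleted. Since $\mathsf E\max(\varepsilon_1+\varepsilon_2,0)=\pi^{-1/2}$, the deleted terms of $\sum X_{t-1}\varepsilon_t$ add up to $\pi^{-1/2}m|X_n|+\mathrm o_{\mathsf P}(mn^{1/2})$. The full sum is $\mathrm O_{\mathsf P}(n)$, and the limit follows. $\square$

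### Proof of Theorem 4.6

1. *The clean statistic.* Let $q=p-r$. Granger's representation gives $X_t=GS_t+R_t$. Here $G$ is $p\times q$ of full rank, $R_t$ has bounded second moments, and
$$S_t=(\alpha_\perp'\Omega\alpha_\perp)^{-1/2}\alpha_\perp'\sum_{j\le t}\varepsilon_j$$
is a standard Gaussian random walk. Put $\Phi=n^{-1}\sum\Delta S_tS_{t-1}'$ and $\Psi=n^{-2}\sum S_{t-1}S_{t-1}'$. The derivation of the trace test in Johansen (1995, Chapter 11) shows that $\Phi,\Psi,\Psi^{-1}$ are $\mathrm O_{\mathsf P}(1)$ and that
$$LR_r(X)=\operatorname{tr}(\Phi\Psi^{-1}\Phi')+\mathrm o_{\mathsf P}(1).$$

2. *The medians.* Each window has at least $m+1$ clean observations out of $2m+1$. Each coordinate of the median therefore lies within the range of that coordinate of $X$ over the window. Let $w_j=n^{-1/2}S_{t_j}$. For every admissible $Y$,
$$|Z_j-Gw_j|\le Cn^{-1/2}\max_{t_j-2m\le t\le t_j}(|S_t-S_{t_j}|+|R_t|).$$
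The right side has second moment at most $C(m+1)/n\le C\delta$, by Doob's inequality for $S_t$ and by summing the second moments of $R_t$. Since $\delta\le J^{-4}$, it follows that $\max_j|Z_j-Gw_j|=\mathrm O_{\mathsf P}(J^{-3/2})$ uniformly in $Y$.

As $\max_j|w_j|=\mathrm O_{\mathsf P}(1)$, replacing $Z_j$ by $Gw_j$ changes $\Sigma$ by $\mathrm O_{\mathsf P}(J^{-3/2})$. It changes $\sum\Delta Z_j\Delta Z_j'$ and $\sum\Delta Z_jZ_{j-1}'$ by $\mathrm O_{\mathsf P}(J^{-1/2})$.

3. *The coarse grid.* Since $J\to\infty$ and $J/n\to0$,
$$\sum\Delta w_j\Delta w_j'=I+\mathrm o_{\mathsf P}(1),\qquad J^{-1}\sum w_{j-1}w_{j-1}'=\Psi+\mathrm o_{\mathsf P}(1),\qquad\sum\Delta w_jw_{j-1}'=\Phi+\mathrm o_{\mathsf P}(1).$$
The first statement is a law of large numbers and the second is a Riemann sum approximation. In the third, the error is a sum of martingale differences with second moment $\mathrm O(1/J)$.

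4. *Conclusion.* By items 2 and 3, $\Sigma$ has $q$ eigenvalues bounded away from zero in probability, while the others are $\mathrm O_{\mathsf P}(J^{-3/2})$. For $r_0<r$, the matrix $S_{11}$ has one of the small eigenvalues, so $\mathcal R_{r_0}=\infty$ with probability tending to one.

For the true rank, the matrix $E$ of the $q$ leading eigenvectors asymptotically spans the column space of $G$. Thus $E'G$ and its inverse are $\mathrm O_{\mathsf P}(1)$. The trace defining $\mathcal R_r$ is unchanged when $U_j=E'Z_j$ is multiplied by $(E'G)^{-1}$. Items 2 and 3 then give $\mathcal R_r(Y)=\operatorname{tr}(\Phi\Psi^{-1}\Phi')+\mathrm o_{\mathsf P}(1)$ uniformly in $Y$. $\square$
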